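# Optimal polynomial-time prediction of low-rank sign matrices from incomplete observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic model in collaborative filtering predicts binary ratings by the signs of a rank-$r$ matrix. It has been known since 2004 that roughly $rn/\varepsilon^2$ observed entries of an $n\times n$ matrix suffice to predict within $\varepsilon$ of the best such model. However, no efficient algorithm is known to attain this bound. We show that none does, assuming the planted satisfiability conjecture of Feldman, Perkins and Vempala. For arbitrary ratings on a uniformly random pattern, split at random into training and test sets, polynomial-time prediction takes $\Theta_r(n/\varepsilon^{r})$ observations for every $r\ge3$. This follows from a general theorem. For every class of sign matrices closed under copying, deleting and negating rows and columns, we determine the best polynomial-time error up to universal constants, and max-norm regression attains it. For independent samples of a fixed matrix, we show that the exponent of $1/\varepsilon$ lies between $r/2$ and $r$. For arbitrary sampling distributions it is at least $r-1$.

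## 1 Introduction

Suppose that $n$ users rate $n$ items with $+1$ or $-1$, and that we see $m=Dn$ of the ratings. We wish to predict further ratings almost as accurately as the best rule of the form
$$
S_{ij}=\operatorname{sign}\langle u_i,v_j\rangle,\qquad u_i,v_j\in\mathbb R^r .
$$
Srebro, Alon and Jaakkola [22] showed that minimizing the training error over these rules gives excess error $\tilde O(\sqrt{r/D})$, with no assumption on the ratings. Fitting low-rank models to incomplete data is computationally hard [10, 11]. This leaves the prediction problem open, because a predictor need not have low rank. The standard efficient substitute constrains the max-norm [23]. But realizing a low-rank sign pattern with unit margin can require a very large max-norm [21, 24]; see the discussion in [9, Section 2]. Efficient methods with near-parametric rates therefore bound the entries of the underlying real matrix and use a smooth link or a Lipschitz loss [7, 9], or treat special classes such as rankings [13].

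Existing lower bounds do not say whether these restrictions are necessary. Reductions from random constraint satisfaction give tradeoffs between samples and time for sparse halfspaces [6] and tensors [3]. Hardness of learning halfspaces [5] needs growing dimension, whereas for fixed $r$ each row is easy to fit once the $v_j$ are known. Lower bounds for graphon estimation [18] concern low-degree polynomials. To our knowledge, it has remained open whether polynomial time suffices for the rate $D^{-1/2}$ at fixed rank, and what the best rate is if it does not.

In this paper we answer the first question negatively in three observation models, and answer the second up to constants in one of them. Our lower bounds for polynomial time assume a published conjecture on planted satisfiability [8]. As a simple example, let items be points in the plane and let each user like the items in a half-plane. This is a rank-three model. In the random-split model, an unrestricted learner competes with all rank-three rules using $O(n/\varepsilon^2)$ ratings. A polynomial-time learner needs order $n/\varepsilon^3$ ratings, and that many suffice.

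The governing quantity is how well the class can be approximated, in average absolute error, by matrices of small max-norm. If it cannot be approximated well, duality produces a bounded matrix that correlates with the class and has small spectral norm. We complete its rows to a pairwise uniform distribution and embed the resulting planted formula into uniformly random observations. Duality for $L_1$ approximation has previously been used to characterize statistical query learning [4]. The idea that one semidefinite program is optimal for a whole family of random problems appears in [2]. The use of random formulas against unrestricted predictors follows [6].

We use the following notation. For matrices of the same shape, $\langle F,Z\rangle$ is the *average* of the numbers $F_{ij}Z_{ij}$, and $\|Z\|_1$ is the average of $|Z_{ij}|$. The largest absolute entry is $\|Z\|_\infty$, the operator norm is $\|Z\|_2$, and $Z_i$ is row $i$. The max-norm is
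$$
\|Z\|_{\max}=\min_{Z=AB^T}\ \max_i\|A_i\|_2\,\max_j\|B_j\|_2 .
$$
Thus $\|Z\|_1\le\|Z\|_\infty\le\|Z\|_{\max}$. The constants $c,C>0$ are universal, and $c_r,C_r>0$ depend only on $r$.

## 2 Problem formulation

**Definition 2.1.** A *latent class* is a nonempty set $\mathcal H$ of finite $\pm1$ matrices such that, if $S\in\mathcal H$, then
$$
\big(a_ib_jS_{\phi(i),\psi(j)}\big)_{i,j}\in\mathcal H
$$
for all index maps $\phi,\psi$ and all signs $a_i,b_j$. Its $n\times n$ members form $\mathcal H_n$.

Our main example is $\mathcal S_r$, the sign patterns of real matrices with rank at most $r$ and no zero entry.

Fix an integer $D\ge2$ and put $m=Dn$. Error always means the fraction or probability of wrong signs. We consider three observation models.

* **Random split.** We draw $2m$ positions independently and uniformly from $[n]^2$. An adversary sees them and labels each draw. The learner receives the positions and a uniformly random half of the labels, and predicts the other half. The benchmark is the least error of a member of $\mathcal H_n$ on all $2m$ draws.
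* **Uniform sampling.** A matrix $Y\in\{\pm1\}^{n\times n}$ is fixed, and the learner sees $m$ independent uniform entries. The learner and the benchmark are evaluated on a fresh uniform entry.
* **Arbitrary sampling.** The training and test examples are independent draws from an arbitrary distribution on $[n]^2\times\{\pm1\}$.

The *excess error* is the expected error of the learner minus that of the benchmark. The *rate* of a learner is the limit superior, as $n\to\infty$, of its worst-case excess error. We write $\mathcal E(D)$ for the infimum of the rates of all learners, and $\mathcal E_{\rm poly}(D)$ for the infimum over randomized polynomial-time learners. A superscript names the model. The learner and the exponent of its running time may depend on $D$ and $\mathcal H$, and its predictions may have any form.

To state the assumption, let $Q$ be a distribution on $\{\pm1\}^K$ and let $x\in\{\pm1\}^N$. A *$Q$-planted clause* consists of a uniform tuple $(v_1,\dots,v_K)$ of distinct variables and the signs $(z_1x_{v_1},\dots,z_Kx_{v_K})$, where $z\sim Q$ is independent of the tuple. The uniform distribution $U$ on $\{\pm1\}^K$ gives uniformly random clauses.

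**Assumption 2.2.** Fix $K$, and let $Q=\frac12Q'+\frac12U$, where all marginals of $Q'$ on two coordinates are uniform. No randomized polynomial-time algorithm distinguishes $N^{1.2}$ independent $Q$-planted clauses from uniformly random clauses with success probability $2/3$ for all large $N$ and all $x$.

This is a special case of [8, Conjecture 1.5], which asserts that $\tilde\Omega(N^{3/2})$ clauses are needed. It is supported by lower bounds for statistical algorithms [8] and for sum-of-squares refutation [16].

## 3 Excess error bounds

Two quantities govern the error. The first is the Rademacher complexity
$$
R_m(\mathcal G)=\mathbb E\sup_{G\in\mathcal G}\frac1m\sum_{t=1}^m\sigma_tG_{e_t},
\qquad R(D)=\limsup_{n\to\infty}R_{Dn}(\mathcal H_n),
$$
with independent uniform positions $e_t$ and signs $\sigma_t$. The second is
$$
\rho(D)=\sup_{S\in\mathcal H}\rho_S(D),\qquad
\rho_S(D)=\min_Z\Big\{\|S-Z\|_1+\frac{\|Z\|_{\max}}{\sqrt D}\Big\}.
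$$
Our lower bounds rest on its dual form.

**Proposition 3.1.** *For every sign matrix $S$ and every $D\ge1$,*
$$
\rho_S(D)=\max\Big\{\langle F,S\rangle:\ \|F\|_\infty\le1,\ \ \langle F,Z\rangle\le\frac{\|Z\|_{\max}}{\sqrt D}\ \text{ for all }Z\Big\}. \tag{1}
$$
*Moreover, $\rho(D)\ge D^{-1/2}$, and $\rho(AD)\ge\rho(D)/\sqrt A$ for $A\ge1$.*

### 3.1 Random-split setting

**Theorem 3.2.** *For every latent class and every $D\ge2$,*
$$
\tfrac14R(D)\le\mathcal E^{\rm split}(D)\le R(D),\qquad
\mathcal E^{\rm split}_{\rm poly}(D)\le C\big(R(D)+\rho(D)\big).
$$
*Under Assumption 2.2,*
$$
\mathcal E^{\rm split}_{\rm poly}(D)\ge c\big(R(D)+\rho(D)\big).
$$

The constants do not depend on the class. The upper bound is attained by the program in Section 4, which uses the class only to choose one radius. Thus, under the assumption, no efficient method tailored to a latent class improves on max-norm regression by more than a constant factor.

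### 3.2 Independent-sampling setting

**Theorem 3.3.** *For every latent class, $\mathcal E^{\rm unif}_{\rm poly}(D)\le C\rho(D)$. Under Assumption 2.2,*
$$
\mathcal E^{\rm unif}_{\rm poly}(D)\ge c\rho(D^2),\qquad
\mathcal E^{\rm arb}_{\rm poly}(D)\ge\sup_{\Delta\in\mathbb N}\Big\{c\rho(\Delta)-\frac D{4\Delta}\Big\}.
$$

For uniform sampling, this leaves a quadratic gap in the number of observations per row. The next unconditional result closes the gap for low-degree predictors. Given the witness of Lemma C.1 below, its proof is a moment calculation of the kind used for block models [1, 14].

**Proposition 3.4.** *Fix $\mathcal H$ and $D$. There are $c'>0$ and random matrices $Y\in\{\pm1\}^{n\times n}$, with expected benchmark error at most $\frac12-c\rho(D)$ under uniform sampling, for which the following holds.*

*Suppose that, for each choice of sampled positions, every entry of $\hat Z$ is a polynomial of degree at most $c'n/\log n$ in the observed entries. Suppose also that $\mathbb E\langle\hat Z,\hat Z\rangle=O(1)$ when the input matrix is uniformly random. Then, for a fresh uniform position $e$,*
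$$
\mathbb E\big[Y_e\hat Z_e\mathbf 1\{e\text{ is unobserved}\}\big]\longrightarrow0 .
$$

### 3.3 Low-rank sign matrices

**Theorem 3.5.** *For $\mathcal H=\mathcal S_r$, both $R(D)$ and the unrestricted rates in all three models are at most $C\sqrt{r/D}$. Moreover,*
$$
\rho(D)=\Theta\Big(\frac{\log D}{\sqrt D}\Big)\quad(r=2),\qquad
\rho(D)=\Theta_r\big(D^{-1/r}\big)\quad(r\ge3).
$$

Combining the three theorems gives the following numbers of observations for excess error $\varepsilon$. Here $r\ge3$, $\varepsilon$ is small and fixed, $n\to\infty$, and the lower bounds use Assumption 2.2. For the last row, take $\Delta=\lceil C_rD^{r/(r-1)}\rceil$.

| Model | Unrestricted time | Polynomial time |
|---|---|---|
| Random split | $O(rn/\varepsilon^2)$ | $\Theta_r(n/\varepsilon^{r})$ |
| Uniform sampling | $O(rn/\varepsilon^2)$ | $\Omega_r(n/\varepsilon^{r/2})$ and $O_r(n/\varepsilon^{r})$ |
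| Arbitrary sampling | $O(rn/\varepsilon^2)$ | $\Omega_r(n/\varepsilon^{r-1})$ |

In the random-split model there is already a logarithmic gap at rank two.

As a second illustration, consider the smallest latent class containing all $q\times q$ sign matrices. This is a model with $q$ signed clusters of users and of items. Since $|\mathcal H_n|\le(2q)^{2n}2^{q^2}$, we have $R(D)\le C\sqrt{\log(2q)/D}$. Every member has max-norm at most $\sqrt q$. Conversely, if $S$ is a Hadamard matrix of order $q'\in[q/2,q]$, then $F=\min\{1,\sqrt{q'/D}\}\,S$ is feasible in (1). Under Assumption 2.2, the efficient random-split rate is therefore $\Theta(\min\{1,\sqrt{q/D}\})$.

## 4 An algorithm based on max-norm regression

Choose a rational $\Gamma\in[\rho(D)\sqrt D,\,2\rho(D)\sqrt D]$. Given training examples $(e_t,y_t)$, solve
$$
\hat Z\in\arg\min_{\|Z\|_{\max}\le\Gamma}\ \frac1{2m}\sum_{t=1}^m|Z_{e_t}-y_t| . \tag{2}
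$$
At position $e$, clip $\hat Z_e$ to $[-1,1]$ and output a random sign with that mean. This combines the semidefinite constraint of [23] with the absolute-loss regression of [15]. Solving (2) to accuracy $1/n$ takes polynomial time and adds at most $1/n$ to the bounds below.

**Proposition 4.1.** *For every $n$, the predictor (2) has excess error at most $C\rho(D)$ under uniform sampling, and at most $C(\rho(D)+R_m(\mathcal H_n))$ under a random split. Under a random split, minimizing the training error over $\mathcal H_n$ has excess error at most $R_m(\mathcal H_n)$.*

For $\mathcal S_r$ with $r\ge3$, the radius has order $D^{1/2-1/r}$. It does not grow with $n$, because the program only needs to reproduce most entries of the sign pattern.

## 5 Conclusion

Under the planted satisfiability conjecture, efficient algorithms cannot match the statistical guarantee for low-rank sign matrices, even at fixed rank and under uniform sampling. In the random-split model we have determined the efficient rate for every latent class. For independent uniform samples, our bounds for general polynomial-time learners determine the exponent only within a factor of two. For arbitrary sampling we prove only a lower bound. Our hard instances have noisy labels, so the noiseless problem remains open.

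## A Proof of Proposition 3.1

As a function of a real matrix $S$, the quantity $\rho_S(D)$ is a norm. Its unit ball is the convex hull of the unit balls of $\|\cdot\|_1$ and $\|\cdot\|_{\max}/\sqrt D$. The dual ball is therefore the intersection of the two dual balls, which gives (1).

The matrix $F=S/\sqrt D$ is feasible, so $\rho(D)\ge D^{-1/2}$. If $F$ is feasible for $D$, then $F/\sqrt A$ is feasible for $AD$. ∎

## B Proof of Proposition 4.1

Write $\rho=\rho(D)$ and $\mathcal M=\{Z\in\mathbb R^{n\times n}:\|Z\|_{\max}\le\Gamma\}$. The bound of [24], as stated in [9], gives
$$
R_m(\mathcal M)\le12\Gamma\sqrt{2n/m}\le34\rho .
$$
By the definition of $\rho$, each $S\in\mathcal H_n$ has an approximation $Z^S\in\mathcal M$ with $\|S-Z^S\|_1\le\rho$.

Let $L$ denote an average of the loss $|Z_e-y|/2$. This loss bounds the error of the randomized prediction, and equals the error when $Z$ is a sign matrix. Under uniform sampling, symmetrization and contraction give
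$$
\mathbb EL(\hat Z)\le L(Z^S)+R_m(\mathcal M)\le L(S)+35\rho .
$$

A random split can be generated by pairing the draws at random and tossing a coin for each pair. The labels are fixed before the coins are tossed. Contraction therefore gives
$$
\mathbb E\sup_{G\in\mathcal G}\big(L_{\rm test}(G)-L_{\rm train}(G)\big)\le R_m(\mathcal G).
$$
Hence the training minimizer $\hat G$ satisfies
$$
\mathbb EL_{\rm test}(\hat G)\le\mathbb EL_{\rm all}(G^*)+R_m(\mathcal G)
$$
for every $G^*\in\mathcal G$ chosen from the positions and labels before the split. Taking $\mathcal G=\mathcal H_n$ proves the last claim.

Now take $\mathcal G=\mathcal M$ and $G^*=Z^S$, where $S$ is the benchmark. Symmetrization and contraction over all pairs $(S,Z)$ give
$$
\mathbb E\,\frac1{2m}\sum_{t=1}^{2m}|S_{e_t}-Z^S_{e_t}|\le\rho+2R_{2m}(\mathcal H_n)+2R_{2m}(\mathcal M).
$$
The triangle inequality and $R_{2m}\le R_m$ finish the proof. ∎

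## C Proof of Theorems 3.2 and 3.3

The upper bounds follow from Proposition 4.1. With independent fair labels, every learner has random-split excess error $\frac12R_{2m}(\mathcal H_n)\ge\frac14R_m(\mathcal H_n)$. It remains to prove the lower bounds involving $\rho$.

The first lemma extracts a witness with a prescribed number of columns.

**Lemma C.1.** *Let $k\ge1$ be an integer and let $K=2k$. There are $S\in\mathcal H$ with $K$ columns, a distribution $\mu$ on its rows, and a matrix $F$ of the same shape with $\|F\|_\infty\le1$, such that*
$$
\big\|\mathbb E_{\theta\sim\mu}F_\theta F_\theta^T\big\|_2\le\frac12,\qquad
\frac1K\sum_{h=1}^K\mathbb E_{\theta\sim\mu}F_{\theta h}S_{\theta h}\ge\frac{\rho(k)}{384}.
$$

*Proof.* See Appendix D.

The second turns the witness into a planting distribution.

**Lemma C.2.** *There is a random pair $(z,s)\in\{\pm1\}^K\times\{\pm1\}^K$ such that the law $Q$ of $z$ has the form in Assumption 2.2, $s$ is a row of $S$ or its negative, and*
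$$
\frac1K\sum_{h=1}^K\mathbb P(z_h\ne s_h)\le\frac12-\kappa\rho(k),\qquad\kappa=\frac1{3072}.
$$

*Proof.* See Appendix E.

We next define an experiment $\mathsf X(Q)$. Let $K$ divide $n$, and give each column $j$ a type $h(j)\in[K]$, with $n/K$ columns of each type. The *cell* of a position $(i,j)$ is $(i,h(j))$.

1. Draw $M$ independent uniform positions.
2. *Retain* either all draws or only those that are alone in their cell. This choice is fixed in advance.
3. Independently draw $z_1,\dots,z_n\sim Q$ and fair signs $b_1,\dots,b_n$.
4. Label a retained draw at $(i,j)$ by $b_jz_{i,h(j)}$. Give every other draw an independent fair label.

The *link graph* is the bipartite graph on cells and columns with one edge for each retained draw.

**Lemma C.3.** *Suppose that $M\le Kn/4$, and that with probability $1-o(1)$ every component of the link graph contains at most $\log^3n$ cells. Under Assumption 2.2, no polynomial-time test accepts $\mathsf X(Q)$ with probability at most $\beta$ and $\mathsf X(U)$ with probability at least $\beta'$, for constants $\beta<\beta'$ and all large multiples $n$ of $K$.*

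*Proof.* See Appendix F.

Couple each $z_i$ with $s_i$ as in Lemma C.2. The matrix $H_{ij}=b_js_{i,h(j)}$ belongs to $\mathcal H_n$. The type of a retained draw is uniform, so $H$ errs on that draw with probability at most $\frac12-\kappa\rho(k)$. In each application below, the test runs the learner and accepts if it errs on a test example.

*Random split.* Take $k=4D$ and $M=2Dn=Kn/4$, and retain the draws that are alone in their cell. A component of the link graph then contains at most one column. With probability $1-o(1)$, every column is drawn at most $\log n$ times. Thus Lemma C.3 applies.

A draw is retained with probability at least $1-M/(nK)=3/4$. Under $\mathsf X(Q)$, the expected benchmark error is therefore at most $\frac12-\frac34\kappa\rho(4D)$. Under $\mathsf X(U)$, all labels are independent and fair, so the learner has error $\frac12$. By Lemma C.3, its rate is at least
$$
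\tfrac34\kappa\rho(4D)\ge\tfrac38\kappa\rho(D).
$$
Together with the bound $R(D)/4$, this proves Theorem 3.2.

*Arbitrary sampling.* Run the preceding experiment with $\Delta$ in place of $D$, and use the uniform distribution on its $2\Delta n$ labelled draws. The test draw has appeared in training with probability at most $D/(2\Delta)$. Under $\mathsf X(U)$, the learner's error is therefore at least $\frac12-\frac D{4\Delta}$. Its rate is at least $\frac38\kappa\rho(\Delta)-\frac D{4\Delta}$.

*Uniform sampling.* Take $k=AD^2$ with $A=\kappa^{-2}$. Let $M=Dn+1$ and retain all draws. These are independent uniform samples of the matrix $Y_{ij}=b_jz_{i,h(j)}$. Use the last one for testing.

If a component has more than $t$ columns, it contains a tree with $t+1$ columns and $a\le t$ cells. Root the tree at a column. There are at most $4^{t+a}$ rooted plane shapes and at most $n\cdot n^a(n/K)^t$ embeddings of each. An embedding is present with probability at most $(M/n^2)^{t+a}$. The probability of such a component is thus at most
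$$
n\sum_{a=1}^t4^{t+a}(2D)^a(2D/K)^t\le2n(64D^2/K)^t\le2n\,2^{-t}.
$$
Take $t=\lceil2\log_2n\rceil$. Since every column is drawn at most $\log n$ times with probability $1-o(1)$, Lemma C.3 applies.

Under $\mathsf X(U)$, the test label is independent of the training data unless its cell was sampled. That event has probability at most $D/K$, so the learner's error is at least $\frac12-\frac1{4AD}$. By Lemma C.3 and Proposition 3.1, its rate is at least
$$
\kappa\rho(AD^2)-\frac1{4AD}\ge\kappa^2\Big(\rho(D^2)-\frac1{4D}\Big)\ge\frac34\kappa^2\rho(D^2).\qquad∎
$$

## D Proof of Lemma C.1

Choose $S^0\in\mathcal H$ with $\rho_0:=\rho_{S^0}(k)\ge\rho(k)/2$. Let $n_1$ be its number of rows, and let $F^0$ attain (1) for $D=k$.

*Step 1: selecting columns.* We find $S^1\in\mathcal H$ and $F^1$, both of size $n_1\times k$, such that
$$
\|F^1\|_\infty\le1,\qquad\langle F^1,S^1\rangle\ge\frac{\rho_0}4,\qquad
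\nu(F^1):=\max_{a,b}\langle F^1,ab^T\rangle\le\frac6{\sqrt k}, \tag{3}
$$
where $a,b$ range over sign vectors.

If $\rho_0\le4/\sqrt k$, take any $k$ columns of $S^0$, with repetition allowed, and put $F^1=S^1/\sqrt k$.

Otherwise, sample $k$ column indices independently and uniformly, and restrict both $S^0$ and $F^0$ to them. The correlation has mean $\rho_0$ and variance at most $1/k$. By Chebyshev's inequality, it is at least $\rho_0/2$ with probability at least $3/4$. Next,
$$
\nu(F^1)=\max_a\frac1k\sum_{j=1}^k\Big|\frac1{n_1}\sum_ia_iF^1_{ij}\Big| .
$$
Feasibility in (1) gives $\nu(F^0)\le1/\sqrt k$. By symmetrization and contraction,
$$
\mathbb E\nu(F^1)\le\frac1{\sqrt k}+\frac2{n_1}\sum_i\mathbb E\Big|\frac1k\sum_j\sigma_jF^1_{ij}\Big|\le\frac3{\sqrt k}.
$$
The last inequality in (3) therefore holds with probability at least $1/2$. Some sample satisfies all of (3).

*Step 2: reweighting.* We use the factorization form of Grothendieck's theorem [20]. If $a^TGb\le B$ for all sign vectors, then there are probability vectors $\alpha,w$ such that, for all real $a,b$,
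$$
a^TGb\le2B\Big(\sum_i\alpha_ia_i^2\Big)^{1/2}\Big(\sum_jw_jb_j^2\Big)^{1/2}.
$$
Apply this to $G=F^1/n_1$ with $B=6\sqrt k$. Set
$$
\mu_i=\frac{\alpha_i+1/n_1}2,\qquad \ell_j=\lfloor kw_j\rfloor+1 .
$$
Form $S$ from $\ell_j$ copies of column $j$ of $S^1$. On each copy, let $F$ have the entries $F^1_{ij}/(24n_1\mu_i\ell_j)$, which lie in $[-1,1]$. Since $\sum_j\ell_j\le2k$, we can pad to $K$ columns with further copies on which $F=0$.

For $\beta\in\mathbb R^K$, let $\bar\beta_j$ be its average over the $\ell_j$ copies of column $j$. Then $\sum_jw_j\bar\beta_j^2\le\|\beta\|_2^2/k$. Using $\alpha_i\le2\mu_i$, we obtain
$$
\mathbb E_{\theta\sim\mu}\,a_\theta F_\theta^T\beta=\frac{a^TG\bar\beta}{24}
\le\frac1{\sqrt2}\big(\mathbb E_\mu a_\theta^2\big)^{1/2}\|\beta\|_2 .
$$
This is the required operator norm bound. Finally,
$$
\frac1K\sum_h\mathbb E_\mu F_{\theta h}S_{\theta h}=\frac{\langle F^1,S^1\rangle}{48}\ge\frac{\rho(k)}{384}.\qquad∎
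$$

## E Proof of Lemma C.2

Draw $\theta\sim\mu$ and a fair sign $a$, and put $s=aS_\theta$. Given $(\theta,a)$, let $z^+$ have independent sign coordinates with means $aF_{\theta h}$.

Let $W$ be the matrix $\mathbb E_\mu F_\theta F_\theta^T$ with its diagonal set to zero. It is a difference of two positive semidefinite matrices of norm at most $1/2$, so $\|W\|_2\le1/2$. We have $\mathbb Ez^+=0$ and $\mathbb Ez^+_hz^+_{h'}=W_{hh'}$ for $h\ne h'$.

We cancel these correlations with Krivine's sine transform [17]. The $t$-th entrywise power of $W$ is a submatrix of $W^{\otimes t}$, so its norm is at most $2^{-t}$. Hence the entrywise sine satisfies
$$
\|\sin(\pi W/2)\|_2\le\sinh(\pi/4)<1 .
$$
Thus $I-\sin(\pi W/2)$ is a correlation matrix. Let $z^-$ be the sign vector of an independent centered Gaussian vector with this covariance. Then $\mathbb Ez^-=0$ and, for $h\ne h'$,
$$
\mathbb Ez^-_hz^-_{h'}=\frac2\pi\arcsin\big(-\sin(\pi W_{hh'}/2)\big)=-W_{hh'} .
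$$
The equal mixture of $z^+$ and $z^-$ is therefore pairwise uniform.

Let $z$ be $z^+$, $z^-$ or an independent uniform vector, with probabilities $\frac14,\frac14,\frac12$. Only the first case is correlated with $s$. Hence $K^{-1}\sum_h\mathbb Ez_hs_h\ge\rho(k)/1536$, which is the claim. ∎

## F Proof of Lemma C.3

Put $n=K\lfloor N^{1.1}\rfloor$. We convert $O(n)$ many $Q$-planted clauses into an output within total variation distance $o(1)$ of $\mathsf X(Q)$. The conversion uses neither $Q$ nor the assignment $x$. It therefore also converts uniform clauses into $\mathsf X(U)$.

*Step 1: preparing the clauses.* Split the variables into $K$ nearly equal groups. Keep a clause if its $h$-th variable lies in group $h$ for every $h$. This has probability $K^{-K}+o(1)$, so $2K^Kn$ clauses yield at least $n$ kept clauses with probability $1-o(1)$. Index the first $n$ by $i\in[n]$, and write their variables as $v(i,h)$ and their signs as
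$$
\xi_{ih}=z_{ih}\,x_{v(i,h)} .
$$
The variables $v(i,h)$ are independent and uniform in their groups. The vectors $z_i\sim Q$ are independent of them and of each other.

*Step 2: packing the components.* Draw $M$ provisional independent uniform positions and form their link graph. Every component involves a single type. For each type $h$, we construct a map $g_h$ from $[n]$ to the variables with two properties:

* $g_h(i)=g_h(i')$ whenever the cells $(i,h)$ and $(i',h)$ lie in the same component;
* $g_h$ takes each value exactly as often as $v(\cdot,h)$ does.

Treat the multiplicities of the variables as bin capacities. Since $M\le Kn/4$, with probability $1-o(1)$ at most $n/2$ cells of each type are nonisolated. Place the components containing these cells into bins greedily. At least $n/2$ capacity always remains among at most $N$ bins, and $n/(2N)>\log^3n$ for large $N$. Hence the next component always fits. Fill the remaining capacity with the isolated cells.

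This succeeds with probability $1-o(1)$. It uses only the provisional positions and the multiplicities.

*Step 3: aligning the rows.* Independently for each $h$, choose a permutation $\phi_h$ of $[n]$ uniformly among those satisfying
$$
v(\phi_h(i),h)=g_h(i)\quad\text{for all }i.
$$
Given its multiplicities, $v(\cdot,h)$ is a uniformly random arrangement. Therefore the $\phi_h$ are independent uniform permutations, conditionally on the provisional positions and the multiplicities. If Step 2 fails, use fresh uniform permutations.

Move each provisional position $(i,j)$ to $(\phi_{h(j)}(i),j)$. This is a bijection of $[n]^2$ that is independent of the provisional positions. The final positions are thus independent and uniform. The bijection preserves columns and permutes cells, so it preserves retention. All retained draws in column $j$ now have the same variable $v(i,h(j))$, which we call $v_j$. If there are no such draws, choose $v_j$ arbitrarily.

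*Step 4: labelling.* Draw independent fair signs $\eta_j$. Label a retained draw at $(i,j)$ by
$$
\eta_j\xi_{i,h(j)}=b_jz_{i,h(j)},\qquad b_j:=\eta_jx_{v_j}.
$$
Give the other draws fair labels. The $b_j$ are independent fair signs, independent of the positions and of the $z_i$. The positions were constructed without using the $z_i$. Apart from the failure events, the output is exactly $\mathsf X(Q)$, for every $x$.

A test as in the statement would now distinguish planted from uniform clauses with a constant gap. A constant number of repetitions on fresh clauses raises the success probability to $2/3$. The total number of clauses is $O(N^{1.1})$, contradicting Assumption 2.2. ∎

## G Proof of Theorem 3.5

*Statistical bound.* We count sign patterns as in [22]. By Warren's theorem [25], $s\ge v$ quadratic polynomials in $v$ variables have at most $(8es/v)^v$ strict sign patterns. With $v=2rn$, this shows that $\mathcal H_n$, as a class of functions on $[n]^2$, has VC dimension at most $16r n$. The standard VC bound gives $R_m(\mathcal H_n)\le C\sqrt{r/D}$. It gives the same bound for empirical risk minimization under any sampling distribution.

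*Upper bound on $\rho$.* We adapt the chaining decomposition of geometric discrepancy theory [19]. Let $S_{ij}=\operatorname{sign}\langle u_i,v_j\rangle$. After perturbing and rescaling, we may assume that the first coordinate of each $u_i$ is $\pm1$. For either value, the corresponding rows have VC dimension at most $r-1$, because a proper affine subspace of $\mathbb R^r$ misses an open orthant.

Haussler's theorem [12] states that, under any probability measure, a $\delta$-separated family of VC dimension $d$ has at most $e(d+1)(2e/\delta)^d$ members. Thus any $\delta$-separated set of rows has size at most $C_r\delta^{-(r-1)}$.

Fix a probability vector $q$ on the columns and an integer $L\ge1$. Measure disagreement between rows under the average of $q$ and the uniform distribution. For $0\le\ell\le L$, let $\mathcal N_\ell$ be a maximal set of rows with pairwise distances greater than $2^{-\ell}$. In particular, $|\mathcal N_0|=1$. Give each member of $\mathcal N_\ell$, $\ell\ge1$, a nearest parent in $\mathcal N_{\ell-1}$.

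For each row $i$, let $i_L$ be a nearest member of $\mathcal N_L$, with ancestors $i_{L-1},\dots,i_0$. Define
$$
Z_i=S_{i_L}=S_{i_0}+\sum_{\ell=1}^L\big(S_{i_\ell}-S_{i_{\ell-1}}\big).
$$
Then $\|S-Z\|_1\le4\cdot2^{-L}$.

The level-$\ell$ term factors as $A^\ell(B^\ell)^T$. Here $A^\ell_i$ is the standard basis vector indexed by $i_\ell$. For $\ell\ge1$, the columns of $B^\ell$ are the differences between members of $\mathcal N_\ell$ and their parents. Each difference is supported on a set of $q$-measure at most $4\cdot2^{-\ell}$. Consequently, for all $\ell\ge0$,
$$
\sum_jq_j\|B^\ell_j\|_2^2\le C_r\gamma_\ell^2,\qquad\gamma_\ell=2^{\ell(r-2)/2}.
$$
Let $\gamma=\sum_{\ell=0}^L\gamma_\ell$. Concatenate the factors $\sqrt{\gamma_\ell/\gamma}\,A^\ell$, and likewise the factors $\sqrt{\gamma/\gamma_\ell}\,B^\ell$. This gives $Z=AB^T$ with
$$
\|A_i\|_2=1,\qquad\sum_jq_j\|B_j\|_2^2\le C_r\gamma^2 .
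$$

Only finitely many factorizations arise as $q$ varies. By the minimax theorem, some distribution over them has $\mathbb E\|B_j\|_2^2\le C_r\gamma^2$ for every $j$. Concatenating with the square roots of these probabilities shows that $\|\mathbb EZ\|_{\max}\le C_r\gamma$. By convexity, $\|S-\mathbb EZ\|_1\le4\cdot2^{-L}$. Therefore
$$
\rho(D)\le4\cdot2^{-L}+\frac{C_r}{\sqrt D}\sum_{\ell=0}^L2^{\ell(r-2)/2}.
$$
Taking $L=\lceil r^{-1}\log_2D\rceil$ proves both upper bounds.

*Lower bound on $\rho$.* We construct a witness in the spirit of the Fourier method for discrepancy [19]. Put $d=r-1$ and let $p$ be a large integer. Index the columns by $x\in\{1,\dots,p\}^d$. A random row is a pair $(\theta,\tau)$. Here $\theta$ is uniform on the unit sphere of $\mathbb R^d$, and $\tau$ is independent and uniform on $[-T,T]$, with $T=2p\sqrt d$. Set
$$
S_x=\operatorname{sign}(\theta^Tx-\tau),\qquad F_x=\psi(\theta^Tx-\tau),\qquad
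\psi(t)=\int_a^{a+1}\sin(\omega t)\,d\omega ,
$$
where $a=0$ if $r=2$ and $a=1$ otherwise. Then $|F_x|\le1$. Any finite sample of rows almost surely gives a member of $\mathcal S_r$.

Define
$$
I(u)=\int_0^u\psi(t)\,dt=\int_a^{a+1}\frac{1-\cos\omega u}{\omega}\,d\omega .
$$
As $u\to\infty$, we have $I(u)=\log u+O(1)$ if $a=0$, and $I(u)\to\log2$ if $a=1$. Since $|\theta^Tx|\le T/2$, for large $p$ and every $x$,
$$
\mathbb EF_xS_x=\frac{\mathbb E\big[I(T-\theta^Tx)+I(T+\theta^Tx)\big]}{2T}\ge
\begin{cases}c\,(\log p)/p,&r=2,\\ c_r/p,&r\ge3.\end{cases} \tag{4}
$$

For a real vector $(\beta_x)$, let $\hat\beta(\xi)=\sum_x\beta_xe^{\mathrm i\xi^Tx}$. Extend the integral over $\tau$ to the whole line and apply Plancherel's theorem:
$$
\mathbb E\Big(\sum_x\beta_xF_x\Big)^2\le\frac\pi{2T}\,\mathbb E_\theta\int_a^{a+1}|\hat\beta(\omega\theta)|^2\,d\omega .
$$
For $\omega$ uniform on $[a,a+1]$, the vector $\omega\theta$ has a density bounded by $C_r$ and supported in $[-\pi,\pi]^d$. Parseval's identity gives
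$$
\mathbb E\Big(\sum_x\beta_xF_x\Big)^2\le\frac{C_r}p\|\beta\|_2^2 . \tag{5}
$$
By the law of large numbers, some finite sample of rows satisfies (4) and (5), after changing the constants by a factor of two.

Suppose that $Z=AB^T$ has this shape, with all rows of $A$ and $B$ of norm at most one. By Cauchy–Schwarz, and (5) applied to each column of $B$,
$$
\langle F,Z\rangle\le p^{-d}\Big(\frac{C_r}p\sum_x\|B_x\|_2^2\Big)^{1/2}\le\sqrt{C_r/p^r}.
$$
Thus $F$ is feasible in (1) for $p=\lceil C_r'D^{1/r}\rceil$ with $C_r'$ large enough. Inequality (4) now gives both lower bounds. ∎

## H Proof of Proposition 3.4

Apply Lemma C.1 with $k=D$, so that $K=2D$. Independently draw row types $\theta_i\sim\mu$, uniform column types $h_j\in[K]$, and fair signs $a_i,b_j$. Given these, let the $Y_{ij}$ be independent signs with means
$$
X_{ij}=a_ib_jF_{\theta_ih_j}.
$$
The matrix $(a_ib_jS_{\theta_ih_j})$ lies in $\mathcal H_n$ and has expected error at most $\frac12-\rho(D)/768$.

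Let $d$ be the degree bound and let $p=D/n$. For a set $J$ of positions, write $X^J=\prod_{e\in J}X_e$. All of $J$ is observed with probability at most $p^{|J|}$. Expand each $\hat Z_e$ in multilinear monomials, which are orthonormal for a uniformly random input matrix. Cauchy–Schwarz gives
$$
\Big(\mathbb E\big[Y_e\hat Z_e\mathbf 1\{e\text{ is unobserved}\}\big]\Big)^2\le O(1)\,\frac{d+1}m\,\Psi,\qquad
\Psi=\sum_{|J|\le d+1}p^{|J|}\big(\mathbb EX^J\big)^2 .
$$
It suffices to show that $\Psi=O(1)$.

Let $X'$ be an independent copy of $X$, and let $T=p\sum_eX_eX'_e$. Adding the nonnegative terms indexed by multisets gives
$$
\Psi\le\sum_{t\le d+1}\frac{\mathbb ET^t}{t!}.
$$
Conditionally on the types, $T=\alpha^TW\beta$, where $\alpha,\beta$ are independent uniform sign vectors and
$$
W_{ij}=p\,F_{\theta_ih_j}F_{\theta_i'h_j'} .
$$
This matrix has rank at most $K^2$.

Except on an event of probability $e^{-\Omega(n)}$, every pair of row types and every pair of column types occurs with at most twice its expected frequency. As an averaging operator from $L^2([K])$ to $L^2(\mu)$, the matrix $F$ has squared norm at most $1/(2K)$. Outside the exceptional event, therefore,
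$$
\|W\|_2\le\frac{2pn}{2K}=\frac12 .
$$
The conditional odd moments of $T$ vanish, so the truncated series is at most the conditional mean of $e^T$. Since $\cosh u\le e^{u^2/2}$, replacing $\alpha$ and then $\beta$ by standard Gaussian vectors can only increase this mean. It is thus at most
$$
\det(I-W^TW)^{-1/2}\le(4/3)^{K^2/2}.
$$
On the exceptional event we use $|T|\le Dn$. Its contribution is at most $e^{-\Omega(n)}\,e\,(Dn)^{d+1}$, which tends to zero when $c'$ is small enough. ∎
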